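# On Approximation Thresholds for Nearly Zero-Sum Polymatrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-sum polymatrix games can be solved in polynomial time. They become PPAD-complete if their edges may be strictly competitive, or if coordination edges are added [Cai and Daskalakis 2011]. We determine how much accuracy a moderate departure of either kind costs.

Let every player's payoffs lie in an interval of length 1. For strictly competitive edges whose endpoints value the stakes within a factor $\rho>1$ of each other, put $\theta=(\rho-1)/(\rho+1)$. For zero-sum and coordination edges, where coordination accounts for a payoff range of at most $\gamma\le 1/2$ per player, put $\theta=\gamma$.

With two strategies per player, finding an $\epsilon$-approximate Nash equilibrium takes polynomial time for $\epsilon>\theta/8$ and is PPAD-complete for $\epsilon<\theta/8$. This holds for every $\rho\le 5.75$ and every $\gamma\le1/2$. For decentralized algorithms and every $\rho$, the same value separates $O(\log n)$ rounds from $\Omega(n)$ rounds, unconditionally. For well-supported equilibria the threshold is $\min\{\theta,1/3\}$ with two strategies, and it is $\theta$ with any number of strategies when $\theta\le 1/3$. Finally, with any number of strategies, discounted multiplicative weights converge to a unique logit equilibrium at rationality below $2/\theta$, while approximate logit equilibria are PPAD-hard above $2/\theta$.

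## 1 Introduction

Between two players, strict competition is zero-sum competition in different units [1]. On a network the units matter. Cai and Daskalakis [4], building on [5], showed that polymatrix games with zero total payoff have three properties:

(1) their equilibria form a convex set;

(2) a linear program of polynomial size finds an equilibrium;

(3) time averages of no-regret play approach equilibrium.

They also showed that two small relaxations make exact equilibria PPAD-complete: strictly competitive edges, and a mixture of zero-sum and coordination edges. This leaves a quantitative question. *If a network is only slightly off zero-sum, to what accuracy do Properties (2) and (3) survive?*

We study two classes, with each player's payoffs normalized to an interval of length 1.

- In $\mathrm{SC}(\rho)$, for $\rho>1$, every edge is strictly competitive, and its endpoints' scales differ by a factor of at most $\rho$. We set $\theta=(\rho-1)/(\rho+1)$.
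- In $\mathrm{ZC}(\gamma)$, for $0<\gamma\le 1/2$, every edge is a zero-sum or a coordination game, and each player's payoff from coordination edges varies by at most $\gamma$. We set $\theta=\gamma$.

Below, $\mathcal C$ is either class. The parameters $\rho,\gamma,\epsilon,\beta$ are fixed positive rationals. Hidden constants and degree bounds may depend on them, but not on the numbers of players or strategies.

**The Threshold for Nash Equilibria.** Let $\epsilon_0=2\sqrt{73}-17\approx0.088$. Our main result is the following.

**Theorem 1.1.** *Consider $n$-player games in $\mathcal C$ with two strategies per player.*

*(a) If $\epsilon>\theta/8$, an $\epsilon$-approximate Nash equilibrium can be found in polynomial time, by $O(\log n)$ rounds of decentralized dynamics.*

*(b) If $\epsilon<\min\{\theta/8,\epsilon_0\}$, finding one is PPAD-complete, even on graphs of bounded degree.*

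*Thus the threshold is exactly $\frac{\rho-1}{8(\rho+1)}$ for $1<\rho\le5.75$, and exactly $\gamma/8$ for $0<\gamma\le1/2$.*

For comparison, constant-accuracy hardness of unrestricted polymatrix games is due to Rubinstein [14]. With two strategies, the best published bounds that we know of are hardness below $\epsilon_0$ [6] and an algorithm achieving $0.191$ [10]. Theorem 1.1 gives matching bounds on two continuous families of classes. It also shows that hardness up to $\epsilon_0$ already holds in $\mathrm{SC}(6)$.

For well-supported equilibria we can allow any number of strategies.

**Theorem 1.2.** *(a) A $\theta$-well-supported equilibrium of any game in $\mathcal C$ can be found in polynomial time.*

*(b) If $\epsilon<\min\{\theta,1/3\}$, finding an $\epsilon$-well-supported equilibrium in $\mathcal C$ is PPAD-complete, even with two strategies per player and bounded degree.*

Part (a) is a routine perturbation of Property (2). Part (b) says that, for $\theta\le1/3$, no efficient algorithm has a better guarantee unless PPAD is tractable. All two-strategy polymatrix games admit an efficient $1/3$-well-supported algorithm [6], so with two strategies the threshold is $\min\{\theta,1/3\}$ throughout.

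**The Limits of Decentralized Play.** For algorithms that communicate along the edges, we need neither a complexity assumption nor a bound on $\rho$.

**Theorem 1.3.** *Let $\rho>1$ and $\epsilon<\theta/8$. Suppose a decentralized algorithm finds, with probability above $1/2$, an $\epsilon$-approximate Nash equilibrium of every two-strategy game in $\mathrm{SC}(\rho)$ on the $n$-player path. Then it needs at least $n-2$ rounds.*

The same method locates the point at which the multiplicative weights algorithm, with discounting, stops being guaranteed to converge quickly.

**Theorem 1.4.** *(a) If $\beta<2/\theta$, every game in $\mathcal C$, with any number of strategies, has a unique logit equilibrium with rationality $\beta$. Discounted multiplicative weights bring every player within $\ell_1$ distance $\eta$ of it in $O(\log(n/\eta))$ rounds.*

*(b) If $\beta>2/\theta$, there is a constant $\eta>0$ for which finding an $\eta$-approximate logit equilibrium in $\mathcal C$ is PPAD-hard, even with two strategies per player and bounded degree.*

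We do not determine the computational threshold for $\epsilon$-approximate equilibria when $\theta/8>\epsilon_0$, or with more than two strategies. Nor do we treat $\gamma>1/2$, or the boundary values $\epsilon=\theta/8$ and $\beta=2/\theta$.

**Earlier Work and Techniques.** The hardness of mixing coordination and zero-sum edges was recently extended to two teams, at inverse polynomial accuracy [2, 3]. Those results restrict the pattern of the coordination edges, whereas we restrict their weight. On the positive side, Q-learning converges in weighted zero-sum networks [11]. It converges approximately in nearby games [8], and exactly when exploration makes the game monotone [9]. These are sufficient conditions, without matching computational lower bounds.

Our reduction starts from the Pure-Circuit problem of Deligkas, Fearnley, Hollender and Melissourgos [6]. Its logical gates follow their approach, and the constants $1/3$ and $\epsilon_0$ are theirs. Such gates need one-way influence, which our edges do not provide. We obtain it, nearly, from zero-sum edges between a large set of players and a much smaller set. The difficulty is to carry the signal back to a large set. We build a wire that does this at every accuracy below the threshold. Cancelling coordination edges against zero-sum edges is an idea from [4]. Hajiaghayi and Mahdavi [7] use chains that compound an asymmetry to prove hardness for Cournot networks.

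For the matching algorithms, Euclidean monotonicity gives the wrong constant in $\mathrm{SC}(\rho)$. We show that the right constant appears in the $\ell_p$ norm with $p=2/(1-\theta^2)$. Dissipativity in normed spaces is classical [12], and our analysis of multiplicative weights adapts the relative entropy potential of [11].

## 2 Definitions

A polymatrix game is played on a simple graph with $n$ nodes. Each edge $(u,v)$ carries matrices $A^{u,v}$ and $A^{v,u}$. Under a mixed profile $x$, the payoffs of the pure strategies of $u$ form the vector $U_u(x)=\sum_vA^{u,v}x_v$. The game is *normalized* if each player's total payoff, over all pure profiles, lies in an interval of length 1.

By [1], a strictly competitive edge has the form
$$A^{u,v}=c_{uv}Z+d\,\mathbf 1,\qquad (A^{v,u})^T=-c_{vu}Z+d'\,\mathbf 1,$$
where $c_{uv},c_{vu}>0$ and $\mathbf 1$ is the all-ones matrix. The class $\mathrm{SC}(\rho)$ consists of the normalized games whose edges all have this form with $1/\rho\le c_{uv}/c_{vu}\le\rho$.

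The class $\mathrm{ZC}(\gamma)$ consists of the normalized games with $A^{u,v}=\pm(A^{v,u})^T$ on every edge, in which each player's total payoff from edges with sign $+$ lies in an interval of length $\gamma$.

Write $\operatorname{osc}$ for the largest entry of a vector minus its smallest entry. The neighbors of $u$ can be varied independently, so for every row $i$,
$$\sum_v\operatorname{osc}(A^{u,v}_i)\le1.\tag{2.1}$$
In $\mathrm{ZC}(\gamma)$, the same sum over coordination edges is at most $\gamma$.

The *regret* of $u$ at $x$ is $\max_iU_u(x)_i-\langle x_u,U_u(x)\rangle$. A profile is:

- an *$\epsilon$-approximate Nash equilibrium* if all regrets are at most $\epsilon$;
- an *$\epsilon$-well-supported equilibrium* if every pure strategy in use pays within $\epsilon$ of the best one;
- an *$\eta$-approximate logit equilibrium* with rationality $\beta$ if $\|x_u-\operatorname{softmax}(\beta U_u(x))\|_1\le\eta$ for all $u$. The case $\eta=0$ is a logit equilibrium [13].

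In a *decentralized algorithm*, each player initially knows the payoffs on her own edges only, and exchanges arbitrary messages with her neighbors in each round.

When there are two strategies we call them $\pm1$, and identify $x_u$ with its mean $s_u\in[-1,1]$. The advantage of $+1$ over $-1$ is an affine function
$$g_u(s)=c_u+\sum_va_{uv}s_v,$$
and the regret of $u$ is $(|g_u|-s_ug_u)/2$. We call $|c_u|+\sum_v|a_{uv}|$ the *load* of $u$.

Our examples are specified by coefficients with all loads at most 1. To obtain a game, let the edge $(u,v)$ pay $a_{uv}s_us_v/2$ to $u$. If $c_u\neq0$, attach a dummy neighbor who pays $c_us_u/2$ to $u$ on a zero-sum edge, whichever of her two strategies she uses. All total payoffs then lie in $[-1/2,1/2]$. An edge is zero-sum if $a_{vu}=-a_{uv}$, is a coordination game if $a_{vu}=a_{uv}$, and is allowed in $\mathrm{SC}(\rho)$ if $a_{vu}=-a_{uv}/\rho$.

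## 3 Tractability Above the Threshold

Section 3.1 proves Theorem 1.2(a). Section 3.2 gives the inequality that replaces the zero-sum property, and Section 3.3 applies it to dynamics. The proofs of the lemmas are in Appendix A.

**3.1 A Reduction to Constant-Sum Games.** In $\mathrm{SC}(\rho)$ we replace the two scales of each edge by their harmonic mean. In $\mathrm{ZC}(\gamma)$ we delete the coordination edges. After centering the resulting error, we obtain the following.

**Lemma 3.1.** *From a game $\mathcal G\in\mathcal C$ one can compute in polynomial time a polymatrix game with constant-sum edges, all of whose Nash equilibria are $\theta$-well-supported equilibria of $\mathcal G$.*

Polymatrix games with constant-sum edges can be solved exactly in polynomial time [4, Corollary 1.1]. This proves Theorem 1.2(a).

**3.2 A Weighted Zero-Sum Property.** Put $p=2/(1-\theta^2)$ for $\mathrm{SC}(\rho)$, and $p=2$ for $\mathrm{ZC}(\gamma)$. For two profiles $x,x'$, write
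$$z_u=x_u-x'_u,\qquad T_u=\tfrac12\|z_u\|_1,\qquad \delta_u=U_u(x)-U_u(x').$$
If all edges are zero-sum, then $\sum_u\langle z_u,\delta_u\rangle=0$. In our classes a weighted sum remains small, with weights that depend on the two profiles. We use the convention $0^0=1$.

**Lemma 3.2.** *For every game in $\mathcal C$ and all numbers $r_u\ge T_u$,*
$$\sum_ur_u^{p-2}\langle z_u,\delta_u\rangle\le2\theta\sum_ur_u^{p-1}T_u.\tag{3.1}$$
*Moreover,*
$$\sum_u\operatorname{osc}(\delta_u)^p=O\Big(\sum_uT_u^p\Big).\tag{3.2}$$

With two strategies, take $r_u=T_u$ and $d=s-s'$. Then (3.1) becomes
$$\sum_u|d_u|^{p-2}d_u\,\big(g_u(s)-g_u(s')\big)\le\theta\sum_u|d_u|^p.\tag{3.3}$$

**Remark 3.1.** In $\mathrm{SC}(\rho)$, inequality (3.3) can fail with $p=2$. For an integer $\rho\geq2$, take a star with center $u$ and $\rho$ leaves $v$, with $a_{uv}=1/\rho$ and $a_{vu}=-1$. The symmetric part of $(a_{uv})$ has the eigenvalue $(\rho-1)/(2\sqrt\rho)>\theta$.

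**3.3 Convergence of Decentralized Dynamics.** Let $\operatorname{clip}$ denote projection onto $[-1,1]$. For two strategies we use damped gradient ascent, started at $s=0$:
$$s_u\leftarrow\operatorname{clip}\big(s_u+h(g_u(s)-\lambda s_u)\big).\tag{3.4}$$

**Lemma 3.3.** *For every $\lambda>\theta$ there is a rational $h>0$ such that, in every two-strategy game in $\mathcal C$, the map (3.4) is an $\ell_p$ contraction with a factor independent of the game. Its fixed point is a $(\lambda/8)$-approximate Nash equilibrium.*

To prove Theorem 1.1(a), choose a rational $\lambda\in(\theta,8\epsilon)$. After $t$ rounds, every coordinate is within $2n^{1/p}e^{-\Omega(t)}$ of the fixed point. Regret is $O(1)$-Lipschitz in the maximum norm, so $O(\log n)$ rounds suffice. The updates are rational and piecewise affine, so the bit lengths stay polynomial.

For any number of strategies we use discounted multiplicative weights, started at $y=0$:
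$$x_u=\operatorname{softmax}(y_u),\qquad y_u\leftarrow(1-h)y_u+h\beta U_u(x).\tag{3.5}$$

**Lemma 3.4.** *If $\beta\theta<2$, there is an $h>0$ with the following property. For every game in $\mathcal C$ and every logit equilibrium $x^*$ of it, after $t$ rounds of (3.5),*
$$\sum_u\mathrm{KL}(x_u^*\,\|\,x_u)^{p/2}\le O(n)\,e^{-\Omega(t)}.$$

A logit equilibrium exists by Brouwer's theorem. The same trajectory converges to each of them, so there is only one. Pinsker's inequality now gives Theorem 1.4(a).

## 4 Strictly Competitive Paths

The following example shows where the constant $\theta/8$ comes from.

*Proof of Theorem 1.3.* Let $a=(1+\theta)/2$ and $b=(1-\theta)/2$, so that $a+b=1$ and $a/b=\rho$. Give players $1,\dots,n-1$ the advantages
$$g_i=a\,s_{i-1}-b\,s_{i+1},$$
where $s_n=0$ and $s_0\in\{+1,-1\}$ are constants. Together with the dummy neighbor of player 1, this defines two games in $\mathrm{SC}(\rho)$ on the $n$-player path. They differ only on the first edge.

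Take $s_0=1$ and an $\epsilon$-approximate equilibrium. Let $i$ be the largest index with $s_i\ge1/2$. If $i<n-1$, then $s_{i+1}<1/2$ and $s_{i+2}<1/2$. Hence $g_{i+1}\ge\theta/2$, and the regret of player $i+1$ is
$$\tfrac12g_{i+1}(1-s_{i+1})\ge\theta/8>\epsilon,$$
a contradiction. So $s_{n-1}\ge1/2$. By symmetry, $s_0=-1$ forces $s_{n-1}\le-1/2$.

In fewer than $n-2$ rounds, the output of player $n-1$ has the same distribution in both games. The algorithm therefore succeeds with probability at most $1/2$ in one of them. $\square$

The argument does not claim that every player along the path holds the signal. It only shows that the signal cannot have a last holder before the end. We use this again below.

## 5 Hardness Below the Threshold

An instance of Pure-Circuit consists of variables and gates, with every variable the output of exactly one gate. Each gate involves three distinct variables. A solution assigns values in $\{0,1,\bot\}$ subject to the following rules.

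- A NOR gate has two inputs. Its output is 1 if both inputs are 0, and is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even if each variable is an input of at most one gate [6, Theorem 2.1, Corollary 2.3 and Remark 2].

We treat the three solution concepts together. Let $f:\mathbb R\to[-1,1]$ be nondecreasing. A profile *obeys* $f$ if
$$f(g_u)\le s_u\le-f(-g_u)\quad\text{for all }u.$$
Each kind of equilibrium obeys the function shown here.

| Equilibrium | $f(g)$ |
|---|---|
| $\epsilon$-approximate | $1-2\epsilon/g$ if $g>\epsilon$, and $-1$ otherwise |
| $\epsilon$-well-supported | $1$ if $g>\epsilon$, and $-1$ otherwise |
| $\eta$-approximate logit | $\max\{-1,\tanh(\beta g/2)-\eta\}$ |

**Definition 5.1. (Robust Response)** The function $f$ is *$\theta$-robust* if there are rationals $0<\sigma\le\omega\le\alpha\le\kappa\le1$ and $0<\zeta\le1$ such that:

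(R1) $\sigma\le(3\alpha-\kappa)/(4+\alpha+\kappa)$;

(R2) $f(t-\zeta)\ge\min\{t+\zeta,\alpha\}$ for all $t\ge\sigma$;

(R3) $-f(-t-\zeta)\le\max\{t-\zeta,\kappa\}$ for all $t\le1$;

(R4) $f(\theta\omega-\zeta)\ge\omega+\zeta$.

The first three conditions serve the gates. The last serves the wire, and is the only one involving $\theta$. The lemmas of this section are proved in Appendix B.

**Lemma 5.1.** *The first function in the table is $\theta$-robust if $\epsilon<\min\{\theta/8,\epsilon_0\}$. The second is if $\epsilon<\min\{\theta,1/3\}$. The third is if $\beta>2/\theta$ and $\eta>0$ is small enough.*

From now on, fix a $\theta$-robust $f$ and its constants.

**5.1 Gadgets.** For a rational $\nu>1$, put
$$w=\frac{\rho}{\rho+\nu}\ \text{ in }\mathrm{SC}(\rho),\qquad w=\frac{2\gamma}{1+\nu}\ \text{ in }\mathrm{ZC}(\gamma).$$
Choose $\nu$ so close to 1 that $2w-1\ge\theta-\zeta$ in the first case, and $w\ge\theta-\zeta/2$ in the second. Then choose a positive integer $j$ such that $K=\nu^j$ satisfies
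$$1/K\le\min\{\zeta/4,\ (1-w)\omega\}.\tag{5.1}$$
Finally, let $k=\lceil1/\zeta\rceil$ and $L=(2k+1)j$, and let $q\ge8/\zeta^3$ be a power of two.

A *cell* $C$ is a set of players whose size is a multiple of $2q$. Its *value* $\bar s(C)$ is the average of $s_v$ over $v\in C$. A *link* of weight $\tau\in[-1,1]$ from $C$ to $D$ joins every $v\in C$ to every $u\in D$, with $a_{uv}=\tau/|C|$. It adds $\tau\bar s(C)$ to the advantage of every player in $D$. We use two kinds of link, which differ in their sizes and in the backward coefficients $a_{vu}$.

*Narrowing links.* Here $|D|=|C|/K$ and all edges are zero-sum. The link contributes at most $1/K$ to the load of a player in $C$, so it changes her advantage by at most $1/K$.

*Widening links.* Here $|D|=\nu|C|$ and the weight is $w$.

- In $\mathrm{SC}(\rho)$, set $a_{vu}=-a_{uv}/\rho$. Since $w\nu/\rho=1-w$, the link adds $-(1-w)\bar s(D)$ to the advantage of every player in $C$.
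- In $\mathrm{ZC}(\gamma)$, take a Hadamard matrix $H_0$ of order $q$. Replace each entry of $\left(\begin{smallmatrix}H_0&-H_0\\-H_0&H_0\end{smallmatrix}\right)$ by a constant block of size $\frac{|C|}{2q}\times\frac{|D|}{2q}$, and call the result $H$. Set $a_{vu}=H_{vu}a_{uv}$. At each player, half of the link's edges are coordination games and half are zero-sum.

Our first gadget is a *filter*. Its input is an affine form $\ell=c+\sum_i\tau_i\bar s(C_i)$ in the values of one or two cells of equal size, with $|c|+\sum_i|\tau_i|\le1$. It has cells $F_1,\dots,F_k$. The players of $F_1$ have constant term $(1-2/K)c$, and $F_1$ receives a narrowing link of weight $(1-2/K)\tau_i$ from $C_i$. Consecutive cells are joined by narrowing links of weight $1-2/K$. The cell $F_k$ may send at most two further links, both narrowing.

**Lemma 5.2.** *In a profile obeying $f$, every filter has $|\bar s(F_k)|\le\kappa$. If $\ell\ge\sigma$ then $\bar s(F_k)\ge\alpha$, and if $\ell\le-\sigma$ then $\bar s(F_k)\le-\alpha$.*

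Filters shrink the cells. Our second gadget, the *wire*, restores their size. It has cells $W_0,\dots,W_L$, consecutively joined by widening links. The cell $W_0$ receives a narrowing link of weight $w$ from an input cell $W_{-1}$, and $W_L$ sends one narrowing link.

**Lemma 5.3.** *In a profile obeying $f$, if $\bar s(W_{-1})\ge\omega$ then $\bar s(W_L)\ge\omega$, and if $\bar s(W_{-1})\le-\omega$ then $\bar s(W_L)\le-\omega$.*

**5.2 Construction of $\mathcal G^*$.** For each variable $X$ we place in series a filter, a wire, and a second filter with input $\bar s(W_L)$. Let $t_X$ be the value of the last cell of the second filter. The input $\ell_X$ of the first filter depends on the gate that outputs $X$.

- If $X$ is the NOR of $Y$ and $Y'$, then
$$\ell_X=-\frac{2t_Y+2t_{Y'}+\alpha+\kappa}{4+\alpha+\kappa}.$$
- If $X$ and $X'$ are the outputs of a PURIFY gate with input $Y$, then
$$\ell_X=\frac{2t_Y+\alpha}{2+\alpha},\qquad\ell_{X'}=\frac{2t_Y-\alpha}{2+\alpha}.$$

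From the last cell of $Y$ to the last cell of $X$ there are $2k+1$ narrowing links and $L$ widening links. Since $\nu^L=K^{2k+1}$, all last cells can have a common size $N$. Every cell then has size $N\nu^i$ for an integer $i$ with $|i|\le L$. We choose the constant $N$ so that all these numbers are multiples of $2q$. Thus $\mathcal G^*$ has bounded degree, and its size is linear in that of the circuit.

**5.3 Correctness of the Reduction.** Decode $X$ as 1 if $t_X\ge\alpha$, as 0 if $t_X\le-\alpha$, and as $\bot$ otherwise.

**Lemma 5.4.** *The game $\mathcal G^*$ belongs to $\mathcal C$, and every profile obeying $f$ decodes to a solution of the circuit.*

Lemmas 5.1 and 5.4 give the hardness claims of Theorems 1.1(b), 1.2(b) and 1.4(b). Membership in PPAD, for the first two, is inherited from general polymatrix games.

# Omitted Details

## A Tractability Above the Threshold

**A.1 The Constant-Sum Game.**

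*Proof of Lemma 3.1.* In $\mathrm{SC}(\rho)$, let $\mu_{uv}=(c_{vu}-c_{uv})/(c_{uv}+c_{vu})$, so that $|\mu_{uv}|\le\theta$. The ratio $c_{uv}/c_{vu}$ can be read off the matrices, and we take it to be 1 if they are constant. In $\mathrm{ZC}(\gamma)$, let $\mu_{uv}=-1$ on coordination edges and $\mu_{uv}=0$ elsewhere. In both cases the matrices $(1+\mu_{uv})A^{u,v}$ make every edge constant-sum.

Obtain $R^{u,v}$ from $A^{u,v}$ by replacing each entry with the average of the largest and smallest entries of its row. Define
$$\hat A^{u,v}=A^{u,v}+\mu_{uv}(A^{u,v}-R^{u,v})+\mu_{vu}(R^{v,u})^T.$$
The $R$ terms cancel in $\hat A^{u,v}+(\hat A^{v,u})^T$, so these edges are constant-sum too.

The last term does not depend on the strategy of $u$, so it does not affect her incentives. The middle terms change the payoff of her strategy $i$ by at most $\frac12\sum_v|\mu_{uv}|\operatorname{osc}(A_i^{u,v})$. This is at most $\theta/2$, by (2.1) and its version for coordination edges. Hence a best response in the new game is within $\theta$ of a best response in $\mathcal G$. $\square$

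**A.2 The Weighted Inequality.**

*Proof of Lemma 3.2.* Call a vector a *direction* if its entries sum to zero and its $\ell_1$ norm is at most 2. For any directions $\xi_u$ and $\xi_v$, inequality (2.1) gives
$$\sum_v|\xi_u^TA^{u,v}\xi_v|\le\sum_i|\xi_{u,i}|\sum_v\operatorname{osc}(A_i^{u,v})\le2.\tag{A.1}$$
Write $z_u=T_u\xi_u$ with $\xi_u$ a direction, and put $b_{uv}=\frac12\xi_u^TA^{u,v}\xi_v$. Then $\sum_v|b_{uv}|\le1$. The left side of (3.1) is twice the sum, over the edges, of
$$J_{uv}=\big(r_u^{p-2}b_{uv}+r_v^{p-2}b_{vu}\big)T_uT_v.$$

In $\mathrm{ZC}(\gamma)$, zero-sum edges have $J_{uv}=0$. Coordination edges have
$$J_{uv}=2b_{uv}T_uT_v\le|b_{uv}|T_u^2+|b_{vu}|T_v^2.$$
The sum of $|b_{uv}|$ over the coordination edges at $u$ is at most $\gamma$, and $T_u^2\le r_uT_u$. This gives (3.1).

In $\mathrm{SC}(\rho)$, consider the convex function $t^{p-1}+\theta t^p$ on $t\ge0$. At $t=1$ its value is $1+\theta=\rho(1-\theta)$. By the choice of $p$, its derivative there is
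$$p(1+\theta)-1=\frac2{1-\theta}-1=\rho.$$
The function lies above its tangent line, so
$$\rho(t-\theta)\le t^{p-1}+\theta t^p\qquad(t\ge0).\tag{A.2}$$

On each edge, $b_{uv}$ and $b_{vu}$ either both vanish, or have opposite signs and magnitudes within a factor $\rho$. We claim that
$$J_{uv}\le\theta\big(|b_{uv}|r_u^{p-1}T_u+|b_{vu}|r_v^{p-1}T_v\big).\tag{A.3}$$
We may assume that $T_u,T_v>0$, and that $a=b_{uv}$ and $b=-b_{vu}$ are positive. Put $t=r_v/r_u$. Then
$$(a/b)(t-\theta)\le t^{p-1}+\theta t^p,$$
trivially if $t\le\theta$, and by (A.2) otherwise. Multiplying by $br_u^p$ and rearranging gives
$$ar_u^{p-1}r_v-br_v^{p-1}r_u\le\theta(ar_u^p+br_v^p).$$
Now multiply by $(T_u/r_u)(T_v/r_v)$. The left side becomes $J_{uv}$. Both factors are at most 1, so (A.3) follows. Summing (A.3) over the edges proves (3.1).

For (3.2), choose for each $u$ a direction $\xi'_u$ with $\langle\xi_u',\delta_u\rangle=\operatorname{osc}(\delta_u)$. Put $b'_{uv}=\frac12|\xi_u'^TA^{u,v}\xi_v|$, so that $\operatorname{osc}(\delta_u)\le2\sum_vb'_{uv}T_v$. The row sums of $b'$ are at most 1 by (A.1). Also $b'_{uv}\le\frac\rho2|\xi_v^TA^{v,u}\xi'_u|$, where we read $\rho=1$ in $\mathrm{ZC}(\gamma)$. So the column sums are at most $\rho$, by (A.1) applied at $v$. Jensen's inequality gives
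$$\sum_u\operatorname{osc}(\delta_u)^p\le2^p\sum_{u,v}b'_{uv}T_v^p\le2^p\rho\sum_vT_v^p.\qquad\square$$

**A.3 The Dynamics.** For $p\ge2$, the Hessian of the function $|a|^p$ on Euclidean space has norm at most $p(p-1)|a|^{p-2}$. Thus, for vectors $a,b$ and $0\le h\le1$,
$$|a+hb|^p\le|a|^p+ph|a|^{p-2}\langle a,b\rangle+p^2h^2(|a|+|b|)^p.\tag{A.4}$$

*Proof of Lemma 3.3.* Let $d=s-s'$, and let $d^+$ be the difference after one update. Clipping is 1-Lipschitz, so
$$|d_u^+|\le\big|d_u+h\big(g_u(s)-g_u(s')-\lambda d_u\big)\big|.$$
Apply (A.4) and sum over $u$. Using (3.3) for the linear term and (3.2) for the remainder, we get
$$\|d^+\|_p^p\le\big(1-ph(\lambda-\theta)+O(h^2)\big)\|d\|_p^p.$$
This is a contraction for a small constant $h$.

At the fixed point, $s_u=1$ implies $g_u\ge\lambda$, and $s_u=-1$ implies $g_u\le-\lambda$. Such players have no regret. Every other player has $g_u=\lambda s_u$, so her regret is $\frac\lambda2|s_u|(1-|s_u|)\le\lambda/8$. $\square$

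*Proof of Lemma 3.4.* Adding a constant to a player's payoffs changes neither the strategies produced by (3.5) nor the logit equilibria. So assume that all payoffs lie in $[0,1]$. For $h\le1$, the vectors $y_u$ and $y_u^*=\beta U_u(x^*)$ then have all entries in $[0,\beta]$.

Use the notation of Section 3.2 with $x'=x^*$. Put $D_u=\mathrm{KL}(x_u^*\|x_u)$ and $r_u=\sqrt{D_u/2}$. Pinsker's inequality gives $r_u\ge T_u$. One update adds $h\Delta_u$ to $y_u$, where
$$\Delta_u=\beta\delta_u-(y_u-y_u^*).$$
Let $\Lambda(y)=\log\sum_ie^{y_i}$ and $B(y',y)=\Lambda(y')-\Lambda(y)-\langle\nabla\Lambda(y),y'-y\rangle$. Then $D_u=B(y_u,y_u^*)$, and its updated value is
$$D_u^+=D_u+hG_u+B(y_u+h\Delta_u,y_u),\qquad G_u=\langle z_u,\Delta_u\rangle.$$

*First-order term.* By Pinsker's inequality again,
$$\langle z_u,y_u-y_u^*\rangle=D_u+\mathrm{KL}(x_u\|x_u^*)\ge2r_u^2+2T_u^2.$$
With (3.1) and $2r_uT_u\le r_u^2+T_u^2$, this gives
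$$\sum_ur_u^{p-2}G_u\le\sum_ur_u^{p-2}\big(2\beta\theta r_uT_u-2r_u^2-2T_u^2\big)\le-(2-\beta\theta)\sum_ur_u^p.\tag{A.5}$$

*Second-order term.* Let $V(\cdot)$ be the variance of a vector's entries under the uniform distribution. The Hessian of $\Lambda$ is the covariance form of the softmax distribution. For arguments with entries in $[0,\beta]$, that distribution is pointwise within a factor $e^\beta$ of uniform. So the Hessian lies between $e^{-\beta}V$ and $e^\beta V$. Integrating along segments gives
$$V(y_u-y_u^*)\le2e^\beta D_u,\qquad B(y_u+h\Delta_u,y_u)\le\tfrac12e^\beta h^2V(\Delta_u),$$
$$|G_u|\le e^\beta\sqrt{V(y_u-y_u^*)V(\Delta_u)}.$$
Put $E_u=r_u+\operatorname{osc}(\delta_u)$. The first bound yields $\sqrt{V(\Delta_u)}=O(E_u)$. Hence there is a constant $M$, depending only on $\beta$, such that
$$D_u^+\le D_u+hG_u+h^2M^2E_u^2,\qquad|G_u|\le2ME_u\sqrt{D_u}.$$

*The potential.* By the last inequality, there are $a,b\in\mathbb R^2$ with $|a|=\sqrt{D_u}$, $|b|=ME_u$ and $2\langle a,b\rangle=G_u$. Then $D_u^+\le|a+hb|^2$, and (A.4) gives
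$$(D_u^+)^{p/2}\le D_u^{p/2}+\tfrac p2hD_u^{p/2-1}G_u+O(h^2E_u^p).$$
Let $\Phi=\sum_uD_u^{p/2}$. By (3.2), $\sum_uE_u^p=O(\Phi)$. Summing over $u$ and using (A.5),
$$\Phi^+\le\big(1-\tfrac p4(2-\beta\theta)h+O(h^2)\big)\Phi.$$
Initially $\Phi=O(n)$, so a small constant $h$ proves the lemma. $\square$

## B Hardness Below the Threshold

*Proof of Lemma 5.1.* Condition (R3) holds automatically when $\kappa=1$.

*Approximate equilibria.* The positive root $\alpha_0=(\sqrt{73}-7)/2$ of $\alpha^2+7\alpha-6$ satisfies $\alpha_0(1-\alpha_0)=2\epsilon_0$. Choose a rational $\alpha\in(\alpha_0,1)$ with $\alpha(1-\alpha)>2\epsilon$. Set $\sigma=1-\alpha$, $\omega=1/2$ and $\kappa=1$.

Condition (R1) is equivalent to $\alpha^2+7\alpha-6\ge0$, so it holds. On $[\sigma,\alpha]$ we have $t(1-t)>2\epsilon$, that is, $f(t)>t$. By uniform continuity, (R2) holds on this interval for small $\zeta$, and by monotonicity it holds for $t>\alpha$. Finally, $f(\theta/2)=1-4\epsilon/\theta>1/2$, which gives (R4) for small $\zeta$.

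*Well-supported equilibria.* Take $\alpha=\kappa=1$ and $\sigma=1/3$. Choose rationals $\omega$ and $\zeta$ with
$$\max\{1/3,\epsilon/\theta\}<\omega<1,\qquad0<\zeta<\min\{1/3-\epsilon,\ \theta\omega-\epsilon,\ 1-\omega\}.$$
Then (R1) is an equality, and the values of $f$ in (R2) and (R4) equal 1.

*Logit equilibria.* Let $\phi(t)=\tanh(\beta t/2)$. Since $\beta>2$, it has a unique positive fixed point $t^*<1$, with $\phi(t)>t$ on $(0,t^*)$ and $\phi(t)<t$ beyond $t^*$. Since $\beta\theta>2$, there is a rational $\omega\in(0,t^*)$ with $\phi(\theta\omega)>\omega$.

Choose rationals with $\omega\le\alpha<t^*<\kappa\le\min\{1,2\alpha\}$, and let $\sigma=\min\{\omega,\alpha/6\}$. Then (R1) holds. For small $\eta$ and $\zeta$, uniform continuity gives (R2) on $[\sigma,\alpha]$, (R3) on $[\kappa,1]$, and (R4). Monotonicity extends (R2) and (R3) to their full ranges. $\square$

Obeying $f$ is symmetric under a change of sign, so in the next two proofs we treat one sign only.

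*Proof of Lemma 5.2.* Let $t_0=\ell$ and $t_i=\bar s(F_i)$. The advantage of a player in $F_i$ is within $2/K$ of $(1-2/K)t_{i-1}$. It is therefore within $4/K\le\zeta$ of $t_{i-1}$. Averaging over the cell gives
$$f(t_{i-1}-\zeta)\le t_i\le-f(-t_{i-1}-\zeta).$$
By (R3) and induction, $t_i\le\max\{1-i\zeta,\kappa\}$. If $t_0\ge\sigma$, then (R2) and induction give $t_i\ge\min\{\sigma+i\zeta,\alpha\}$. Now take $i=k$ and use $k\zeta\ge1$. $\square$

*Proof of Lemma 5.3.* Let $t_i=\bar s(W_i)$, and suppose that $t_{-1}\ge\omega$.

In $\mathrm{SC}(\rho)$, every player of $W_i$ with $0\le i<L$ has advantage $wt_{i-1}-(1-w)t_{i+1}$. By (5.1), every player of $W_L$ has advantage at least $wt_{L-1}-(1-w)\omega$.

Let $i$ be the largest index with $t_i\ge\omega$, and suppose that $i<L$. Either $i+1=L$ or $t_{i+2}<\omega$. In both cases, all players of $W_{i+1}$ have advantage at least
$$(2w-1)\omega\ge\theta\omega-\zeta.$$
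By (R4), $t_{i+1}\ge\omega$, which contradicts the choice of $i$.

In $\mathrm{ZC}(\gamma)$, write the advantage of $v\in W_i$ as $wt_{i-1}+e_v$. For $i=L$ we have $|e_v|\le1/K\le\zeta/2$. For $i<L$, put $C=W_i$ and $D=W_{i+1}$, so that $e=(w/|C|)Hs_D$. The spectral norm of $H$ is
$$2\sqrt q\cdot\frac{\sqrt{|C||D|}}{2q}=\sqrt{|C||D|/q}.$$
Since $\|s_D\|_2^2\le|D|$ and $w\nu\le1$,
$$\frac1{|C|}\sum_{v\in C}e_v^2\le\frac{(w\nu)^2}q\le\frac1q.$$
So in every cell, the fraction of players with $|e_v|>\zeta/2$ is at most $4/(q\zeta^2)\le\zeta/2$.

If $t_{i-1}\ge\omega$, all the remaining players of $W_i$ have advantage at least $w\omega-\zeta/2\ge\theta\omega-\zeta$. By (R4) they have $s_v\ge\omega+\zeta$. Since all values lie in $[-1,1]$,
$$t_i\ge\omega+\zeta-2\cdot\zeta/2=\omega.$$
Induction on $i$ finishes the proof. $\square$

*Proof of Lemma 5.4.* No two links join the same pair of cells, so the graph is simple. Every edge is of an allowed type. The loads are as follows.

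- A filter player has load at most $(1-2/K)+2/K=1$.
- A player of $W_i$ with $0\le i<L$ has load $w+(1-w)=1$ in $\mathrm{SC}(\rho)$, and $w+w\nu=2\gamma\le1$ in $\mathrm{ZC}(\gamma)$.
- A player of $W_L$ has load at most $w+1/K\le1$.

Coordination edges occur only in widening links, and contribute at most $w/2+w\nu/2=\gamma$ to any load. Hence $\mathcal G^*\in\mathcal C$.

Now take a profile obeying $f$. By Lemma 5.2, $|t_X|\le\kappa$ for every $X$. If $\ell_X\ge\sigma$, the first filter outputs at least $\alpha\ge\omega$. The wire then outputs at least $\omega\ge\sigma$, and the second filter outputs at least $\alpha$. So $X$ is decoded as 1. Likewise, if $\ell_X\le-\sigma$ then $X$ is decoded as 0.

Consider a NOR gate. If both inputs are decoded as 0, then
$$2t_Y+2t_{Y'}+\alpha+\kappa\le-(3\alpha-\kappa).$$
If one input is decoded as 1, the other has value at least $-\kappa$, and the same expression is at least $3\alpha-\kappa$. By (R1), $\ell_X\ge\sigma$ in the first case and $\ell_X\le-\sigma$ in the second, as required.

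Consider a PURIFY gate. By (R1) and $\kappa\ge\alpha$, we have $\sigma\le\alpha/(2+\alpha)$. If $t_Y\ge\alpha$, both $\ell_X$ and $\ell_{X'}$ are at least $\sigma$. If $t_Y\le-\alpha$, both are at most $-\sigma$. For an arbitrary input, either $t_Y\ge0$ and $\ell_X\ge\sigma$, or $t_Y\le0$ and $\ell_{X'}\le-\sigma$. So at least one output lies in $\{0,1\}$, and the gate is satisfied. $\square$
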